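# Uniform CSP Parameterized by Solution Size Is Strictly Between Clique and Hitting Set under Constant-Depth Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Majdoddin (2018) proved that the uniform Constraint Satisfaction Problem (CSP), parameterized by solution size, is in W[1]. Here *uniform* means that the relations come with the input, as lists of tuples. His program precomputes certain sums over the constraints, guesses an assignment, and verifies it by a few table lookups.

We show that the counting in this proof cannot be avoided. If the tables are computed by Boolean circuits of constant depth and size $f(k)n^{O(1)}$, then the verification must read $n^{\Omega(1)}$ of their bits. In particular, uniform CSP has no constant-depth parameterized many-one reduction to Clique, however much the parameter may grow.

We then show that uniform CSP has such a reduction to Hitting Set, and that there is none in the opposite direction. Under these reductions, a natural W[1]-complete problem therefore lies strictly between the standard complete problems for W[1] and W[2].

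The lower bounds are unconditional and allow nonuniform circuits. They rest on a switching lemma for very sparse, nearly pairwise independent noise.

## 1 Introduction

An instance of CSP consists of a finite domain, variables, and constraints. A constraint is a sequence of variables together with a relation, and an assignment satisfies it if it maps the sequence into the relation. One domain element $\mathbf 0$ is free, and the *size* of an assignment or a tuple is its number of other values.

> **$p$-Size-CSP**
>
> *Instance:* A CSP instance in which every relation is given by listing its tuples, and $k\ge0$.
>
> *Parameter:* $k$.
>
> *Problem:* Does some assignment of size $k$ satisfy all constraints?

Majdoddin [12] placed this problem in W[1], using the machine characterization of Chen, Flum and Grohe [6]. Equivalently, it has an fpt-reduction to $p$-Clique. Many reductions between W[1]-complete problems are built from local gadgets. His reduction adds up Möbius coefficients over all constraints. We ask whether it can be replaced by one that does not count.

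A *constant-depth reduction* is a many-one reduction that is computed, for input length $n$ and parameter $k$, by an AND/OR/NOT circuit of unbounded fan-in, depth $d$ and size $f(k)n^c$. The new parameter must be at most $f(k)$. Here $c$ and $d$ are constants and $f$ is arbitrary. These are the para-$\mathrm{AC}^0$-reductions of Chen and Flum [5], without the uniformity condition. They can use gadgets, the order of the input, and color coding [3]. We write $P\le Q$ if there is such a reduction, and $P<Q$ if in addition $Q\not\le P$.

Our second point of comparison is the following W[2]-complete problem.

> **$p$-Hitting-Set**
>
> *Instance:* A family of subsets of a finite set, and $k\ge0$.
>
> *Parameter:* $k$.
>
> *Problem:* Does some set of $k$ elements meet every member of the family?

Our main result locates uniform CSP between the two.

**Theorem 1.** *Under constant-depth reductions,*
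$$p\text{-Clique}\;<\;p\text{-Size-CSP}\;<\;p\text{-Hitting-Set}.$$

The first separation follows from a lower bound on table lookups.

**Theorem 2.** *For every $d\ge1$ there is an $\varepsilon>0$ such that for every $c$ there are a $k$ and infinitely many $n$ with the following property. Take any circuit of depth $d$ and size at most $n^c$ that reads $p$-Size-CSP instances of length $n$ and parameter $k$. Then there is a yes-instance such that any $n^\varepsilon$ gates take the same values on it as on some no-instance.*

*The instances can be chosen Boolean, using only the unary constants and one symmetric relation whose tuples have size at most $2\cdot6^d+1$.*

Thus, if the deterministic part of Majdoddin's program is replaced by a constant-depth circuit of fpt size, no tail with $f(k)$ lookups of $O(\log n)$ bits can finish the work. This holds even if the tail may guess and compute without limit. One layer of integer sums on top of the circuit removes the obstacle (Section 2).

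Downey and Fellows [8] suspected that $p$-Perfect-Code, a special case of $p$-Size-CSP, was either intermediate between W[1] and W[2] or W[2]-complete. Cesati [4] put it in W[1] by a counting argument, which [12] generalizes. Theorem 1 shows that the generalized problem is intermediate once the reductions cannot count.

Rossman [14] and Chen and Flum [5] proved that constant-depth circuits of fpt size cannot *decide* $p$-Clique and related problems. Our circuits need only reduce one hard problem to another. The closest earlier work is that of Dawar and He [7]. They gave complete problems for the W-hierarchy under bounded-variable first-order reductions, and proved a strict hierarchy under the much weaker quantifier-free reductions. In classical complexity, Agrawal et al. [1] constructed an NP-complete set that is not NP-*hard* under $\mathrm{AC}^0$ reductions. In Theorem 1 it is *membership* that fails.

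The difficulty in Theorem 2 is that relations must be listed. Tuples of size $b$ on $N$ variables can make the input as long as $N^b$, and then the circuit may have size $N^{bc}$. So $b$ must be fixed before $c$. We hide a vector as the sum of $k$ rows of a sparse matrix, in $d$ stages. Each stage removes one layer of the circuit, as in the depth hierarchy theorems of Sipser [16] and Håstad [10]. The number $k$ grows with $c$, but the number of ones that the $k$ rows have in any column is bounded in terms of $d$ alone.

Our results concern many-one reductions only. Also, the tuple size in Theorem 2 grows with $d$, so we do not settle whether $p\text{-Perfect-Code}\le p\text{-Clique}$. For background on parameterized complexity, see [9].

**Notation.** We write $[n]=\{1,\dots,n\}$, and $[\phi]$ for the truth value of a statement $\phi$. Sets are identified with vectors over $\mathbb F_2$, so that $+$ is symmetric difference. The function $f$ may change from one occurrence to the next.

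## 2 Constant-Depth Reductions

The size of a circuit counts all gates, including inputs, and its depth counts AND and OR gates. Graphs and set families are given by adjacency and incidence matrices. A CSP instance is given by tables holding its variables, its domain, and the variable sequence and tuples of each constraint. Entries have fixed width, and tables are padded with blanks to a common side length. A blank constraint has no variables and is always satisfied.

We have $p\text{-Clique}\le p\text{-Size-CSP}$. Take a Boolean variable for each vertex. For every two vertices list $(0,0),(0,1),(1,0)$, and also list $(1,1)$ if they are adjacent.

An *$\exists\forall$-condition* of length $K\ge2$ and range $N$ has the form
$$\exists x_1,\dots,x_K\in[N]\ \ \forall j\in[N]\ \ \phi .$$
Here $\phi$ is a Boolean combination of at most $K$ entries of Boolean tables, each indexed by at most two of $x_1,\dots,x_K,j$. The next lemma is a standard construction.

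**Lemma 3.** *Given the tables of an $\exists\forall$-condition, a circuit of depth $O(1)$ and size $f(K)N^{O(1)}$ computes an equivalent $p$-Hitting-Set instance with parameter $\binom K2$. Both $O(1)$ terms are absolute constants.*

*Proof.* For every two of the variables $x_1,\dots,x_K$, create a class of $N^2$ elements, one for each choice of their values. Each class is a set to be hit. Next, consider an ordered pair of classes sharing a variable $x$, and a value $r$. Add the set consisting of the elements of the first class with $x\ne r$ and those of the second with $x=r$. The hitting sets of size $\binom K2$ now correspond to the tuples in $[N]^K$.

Write $\phi$ as a CNF with at most $2^K$ clauses. For each clause and each $j$, add the set of elements that, together with $j$, determine some literal of the clause and make it true. Every incidence bit is a constant or a disjunction of table bits and their negations. ∎

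We now give a variant of Majdoddin's Möbius inversion argument in which the constraints are kept apart. As in [12], an assignment is the set of its pairs (variable, nonzero value).

For a constraint $\gamma$ with variable set $S$, let $C_\gamma$ be the set of assignments of $S$ that satisfy $\gamma$ and have size at most $k$. Let $D_\gamma$ consist of $\varnothing$ and all subsets of members of $C_\gamma$. Let $\mathcal W$ consist of the sets obtained by adding at most one pair to a member of some $D_\gamma$. It is closed under subsets. For $W\in\mathcal W$ define
$$
\mu_\gamma(W)=\begin{cases}
\sum_{U\subseteq W}(-1)^{|W\setminus U|}\,[U\in C_\gamma]&\text{if }W\in D_\gamma,\\
-4^k&\text{if }W\notin D_\gamma\text{ and all its variables lie in }S,\\
0&\text{otherwise.}
\end{cases}
$$

**Lemma 4.** *Let $B$ be an assignment of size $k$. The sum*
$$\sum_{W\in\mathcal W,\ W\subseteq B}\mu_\gamma(W)\tag{1}$$
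*equals $1$ if $B$ satisfies $\gamma$, and is at most $0$ otherwise.*

*Proof.* Let $B'$ be the restriction of $B$ to $S$. Only subsets of $B'$ contribute. If $B'\in D_\gamma$, the sum is $[B'\in C_\gamma]$ by Möbius inversion. Otherwise $B$ violates $\gamma$. A minimal subset of $B'$ outside $D_\gamma$ then belongs to $\mathcal W$ and contributes $-4^k$. The positive terms total at most $\sum_{W\subseteq B}2^{|W|}=3^k$. ∎

**Lemma 5.** *For all $n$ and $k$ there are a circuit of depth $O(1)$ and size $f(k)n^{O(1)}$, and at most $n^{f(k)}$ systems of integer linear equations in its output bits, such that:*

- *every equation involves at most $f(k)$ bits;*
- *a $p$-Size-CSP instance of length $n$ and parameter $k$ is a yes-instance if and only if the outputs satisfy one of the systems.*

*Moreover, $p\text{-Size-CSP}\le p\text{-Hitting-Set}$.*

*Proof.* A *name* consists of a constraint, an index into its list of tuples, a subset of $[k]$, and optionally a pair. It denotes the pairs with the given ranks in the assignment of that tuple, together with the optional pair. If the subset of $[k]$ is empty, the tuple is ignored. A name is void if it refers to something that does not exist, or to a tuple that gives no member of $C_\gamma$. There are $f(k)n^{O(1)}$ names, and the nonvoid ones denote exactly the members of $\mathcal W$.

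Counting up to $k+1$ takes constant depth and size $f(k)n^{O(1)}$ [3, Lemma 3.3]. Within these bounds we can therefore tabulate:

- which pairs exist, and which two pairs share a variable;
- for each name $w$, whether it is void, the size of its set, and the pairs in it;
- for each name $w$ and pair $e$, whether adding $e$ to the set gives a member of $\mathcal W$;
- the bits $[\mu_\gamma(w)=r]$ for all integers $|r|\le4^k$.

For the last item, membership in $C_\gamma$ or $D_\gamma$ is a disjunction over the listed tuples. The value $\mu_\gamma(w)$ is a function of $f(k)$ such tests and of whether all variables of $w$ lie in $S$.

A *guess* consists of pairs $e_1,\dots,e_k$, a family $\mathcal I$ of subsets of $[k]$ containing $\varnothing$, and a name $w_I$ for each $I\in\mathcal I$. Its system requires that:

1. the pairs form an assignment $B$ of size $k$;
2. $w_I$ denotes $B_I=\{e_i:i\in I\}$ for each $I\in\mathcal I$;
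3. if $I\in\mathcal I$ and $I\cup\{i\}\notin\mathcal I$, then adding $e_i$ to the set of $w_I$ gives a set outside $\mathcal W$;
4. $\sum_{I\in\mathcal I}\mu_\gamma(w_I)=1$ for every $\gamma$.

All of these are linear equations, each in at most $f(k)$ table bits. Since $\mathcal W$ is closed under subsets, the first three force $\mathcal I=\{I:B_I\in\mathcal W\}$. They can be met for every assignment $B$ of size $k$. Lemma 4 now gives the equivalence.

The existence of a successful guess is an $\exists\forall$-condition of length $f(k)$ and range $f(k)n^{O(1)}$, with $\gamma$ as the universal variable. Lemma 3 gives the last claim. ∎

By Lemma 4, requirement 4 can be replaced by the sum of its equations over all $\gamma$. Given the table $\sum_\gamma\mu_\gamma(w)$, a guess is then checked with $f(k)$ lookups. This is the counting step of [12], and Theorem 2 says that it has no constant-depth substitute.

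## 3 Sparse Random Restrictions

In this section $1/p$ is an integer that is sufficiently large in terms of all other parameters. Those parameters are positive integers, and the constants in $O(\cdot)$ may depend on them.

**Definition 6.** A random subset $G$ of a set $X_0$ is *$p$-regular* if, for all elements $e\ne e'$ of $X_0$,
$$p/2\le\Pr[e\in G]\le2p,\qquad \Pr[e,e'\in G]\le(1+p)\Pr[e\in G]\Pr[e'\in G].$$

We need a switching lemma in which the fixed values come from a constant number of $p$-regular sets. The derandomized switching lemmas of Trevisan and Xue [17] and Lyu [11] use values that fool CNFs. Ours need not do so, and we argue directly. The first step uses spread families, an idea from work on robust sunflowers [2, 15].

A *$t$-DNF* is a disjunction of consistent terms with at most $t$ literals each. For a term $T$, let $P_T$ and $N_T$ be its sets of positive and negated variables. A *$t$-family* is a family $\mathcal H$ of nonempty subsets of $X_0$ of size at most $t$. Its *weight* is $\sum_{H\in\mathcal H}p^{4|H|}$.

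**Lemma 7.** *For all $t,A,C$ there is an $L$ such that the following holds. Let $|X_0|\le p^{-A}$, let $U$ be a union of $L$ independent $p$-regular subsets of $X_0$, and let $\zeta$ be a uniformly random subset of $U$. For every $t$-DNF $F$ on $X_0$ there is a $t$-family $\mathcal H$ of weight $O(p)$ such that, with probability at least $1-p^C$:*

*if $F(\zeta)=0$, then $P_T$ contains a member of $\mathcal H$ for every term $T$ of $F$ with no variable in $U$.*

*Proof.* Put $C'=C+At+1$ and $L=2t^2(C'+1)$. Call a set $Z$ of at most $t$ variables *decisive* if
$$\Pr[U\cap Z=\varnothing\text{ and }F(\zeta)=0]\le p^{C'}.$$
By a union bound, with probability at least $1-p^C$ this event occurs for no decisive $Z$. We may therefore disregard every term whose set $N_T$ contains a decisive set. The remaining terms have $P_T\ne\varnothing$, since otherwise $N_T$ itself is decisive.

Fix $a\in[t]$, and let $\mathcal P$ be the family of those sets $P_T$ of remaining terms that have size $a$. Choose a maximal $\mathcal M\subseteq\mathcal P$ such that every set $S$ with $|S|\le a$ lies in at most $p^{-3(a-|S|)}$ members of $\mathcal M$. Call $S$ *full* if equality holds.

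Suppose that $\varnothing$ is not full. Every member of $\mathcal M$ is full, and by maximality every other member of $\mathcal P$ contains a nonempty full set. Double counting shows that at most $2^tp^{-3i}$ sets of size $i$ are full. So the full sets have weight $O(p)$, and we put them into $\mathcal H$. It remains to show that $\varnothing$ cannot be full.

Assume that it is, so $|\mathcal M|=p^{-3a}$. Select one remaining term for each member of $\mathcal M$, and put $\delta=p^{1/t}$. Let $Z$ be an inclusion-maximal set such that at least a $\delta^{|Z|}$ fraction of the selected terms have $Z\subseteq N_T$. Let $\mathcal T$ be the set of these terms. They form at least a $p$ fraction of those selected. Put $Q_T=(P_T\cup N_T)\setminus Z$. For uniform $T\in\mathcal T$, nonempty $S$, and any variable $e$,
$$\Pr[S\subseteq P_T]\le p^{3|S|-1}\le p^{2|S|},\qquad \Pr[e\in Q_T]\le p^2+\delta\le2\delta.\tag{2}$$
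The second bound uses the maximality of $Z$. We will show that $Z$ is decisive, which contradicts the choice of the remaining terms.

Take $a$ of the regular sets, say $G_1,\dots,G_a$. For $T\in\mathcal T$ list $P_T$ as $e_1,\dots,e_a$, and define
$$\xi_T=\prod_{i=1}^a\frac{[e_i\in G_i]}{\Pr[e_i\in G_i]},\qquad \Xi=\frac1{|\mathcal T|}\sum_T\xi_T,\qquad \Xi_e=\frac1{|\mathcal T|}\sum_{T:\,e\in Q_T}\xi_T .$$
Then $\mathbb E\,\Xi=1$, and regularity gives
$$\mathbb E[\xi_T\xi_{T'}]\le(1+p)^t(2/p)^{|P_T\cap P_{T'}|}.$$
Average this over $T,T'\in\mathcal T$. By (2), pairs with $P_T\cap P_{T'}\ne\varnothing$ contribute at most $(1+p)^t\sum_{i=1}^a\binom ai(2p)^i=O(p)$. Also by (2), the average of $|Q_T\cap Q_{T'}|$ is at most $2t\delta$. Hence
$$\operatorname{Var}\Xi=O(p),\qquad \mathbb E\sum_e\Xi_e^2=O(\delta).$$
By the inequalities of Chebyshev and Markov, with probability $1-O(\delta^{1/2})$ we have $\Xi\ge1/2$ and $\Xi_e\le\delta^{1/4}$ for all $e$.

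In that case, take a maximal collection of terms with $\xi_T>0$ whose sets $Q_T$ are pairwise disjoint. Suppose it has $r$ members. Their sets $Q_T$ have at most $tr$ elements in total, and these elements meet $Q_{T'}$ whenever $\xi_{T'}>0$. Thus $1/2\le tr\delta^{1/4}$. So $U$ contains $P_T$ for at least $\delta^{-1/4}/(2t)$ terms of $\mathcal T$ with disjoint sets $Q_T$.

The $L$ regular sets allow $L/t$ independent trials. The last conclusion therefore fails with probability $O(\delta^{L/(2t)})=O(p^{C'+1})$. Fix a $U$ for which it holds and $U\cap Z=\varnothing$. Then $\zeta$ satisfies each of these terms with probability at least $2^{-t}$, independently. So $F(\zeta)=0$ has conditional probability $\exp(-\Omega(\delta^{-1/4}))$. Hence $Z$ is decisive. ∎

In the next lemma each source of noise may also change a block of variables of its own, in an arbitrary way.

**Lemma 8 (Switching lemma).** *For all $t,A,C$ there are $g,L,s$ such that the following holds. Let $X$ be the disjoint union of $X_0,X_1,\dots,X_g$, with $|X|\le p^{-A}$. Let $(U_J,\zeta_J)$, $J\in[g]$, be independent random pairs such that:*

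- *$U_J$ is a union of $L$ independent $p$-regular subsets of $X_0$;*
- *$\zeta_J\subseteq X_0\cup X_J$, and given $U_J$, the set $\zeta_J\cap X_0$ is a uniformly random subset of $U_J$.*

*Put $z=\zeta_1+\dots+\zeta_g$. Let $R$ contain each element of $X_0$ with probability $p^5$, independently of everything else. Then, for every $t$-DNF $F$ on $X$, the function $y\mapsto F(z+y)$ on subsets of $R$ has a decision tree of depth at most $s$ with probability at least $1-p^C$.*

*Proof.* Put
$$\ell=C+1,\quad s=t\ell,\quad C_1=C+As+2,\quad \beta=A+C_1,\quad g=t\beta+1,$$
and take $L$ from Lemma 7 for $t,A,C_1$.

Fix $y_0\subseteq X_0$. We claim that with probability $1-O(p^{C_1})$ there is a $t$-family $\mathcal H(y_0)$ of weight $O(p)$ such that, for all $y\subseteq X_0$,
$$F(z+y_0+y)\ne F(z+y_0)\quad\Longrightarrow\quad y\text{ contains a member of }\mathcal H(y_0).\tag{3}$$
By negating variables we may assume $y_0=\varnothing$. If $F(z)=1$, choose one satisfied term and take the singletons of its variables in $X_0$.

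For the other case, consider $J\in[g]$ and condition on the pairs with other indices. This fixes $z^J=z+\zeta_J$. Delete the terms of $F$ that have a variable in $X_J$, and evaluate the rest at $z^J+x$, where $x\subseteq X_0$. This is a $t$-DNF $F_J(x)$, and $F(z)=0$ implies $F_J(\zeta_J\cap X_0)=0$. Let $\mathcal H_J$ be the family that Lemma 7 gives for $F_J$.

With probability $1-O(p^{C_1})$, the conclusion of Lemma 7 holds for all $J$, and no variable lies in $\beta$ of the sets $U_J$. Indeed, the latter fails with probability at most $p^{-A}\binom g\beta(2Lp)^\beta$.

Suppose that these events hold, that $F(z)=0$, and that $z+y$ satisfies a term $T$. Each variable of $T$ lies in $X_J\cup U_J$ for at most $\beta$ indices $J$. So for some $J$ none of them does. Then $z$ and $z^J$ agree on the variables of $T$. Thus $T$ gives a term of $F_J$ that avoids $U_J$ and has all its positive variables in $y$. Hence $y$ contains a member of $\mathcal H_J$. The union of the $\mathcal H_J$ proves the claim.

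By a union bound, with probability $1-O(p^{C+2})$ the families $\mathcal H(y_0)$ exist for all $y_0$ of size at most $s$. Fix them before choosing $R$.

The decision tree works in rounds. Let $Y$ be the set of variables queried so far, and $y_0$ the set of those found to be $1$. If some $H\in\mathcal H(y_0)$ lies in $R\setminus Y$, the tree queries all of $H$. Otherwise it outputs $F(z+y_0)$, which is correct by (3).

A path that enters round $\ell$ determines pairwise disjoint sets $H_1,\dots,H_\ell\subseteq R$. In each round, a set $H$ has $2^{|H|}$ possible answers and lies in $R$ with probability $p^{5|H|}$. Moreover,
$$\sum_{H\in\mathcal H(y_0)}(2p^5)^{|H|}=O(p^2)\le p.$$
Summing over the sets and answers one round at a time, such a path exists with probability at most $p^\ell$. The total failure probability is at most $p^C$. ∎

## 4 $p$-Size-CSP Does Not Reduce to $p$-Clique

We describe a random matrix that serves in both lower bounds. Its parameters are positive integers $d$, $h$, and $g_i,L_i$ for $0\le i<d$. Asymptotics refer to a further integer $\lambda\to\infty$. Put
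$$p_i=\lambda^{-6^i}\quad(0\le i\le d),\qquad m=p_d^{-2h}.$$

The columns are $[m]$, and the *top rows* are $V_d=[h]\times[m]$. For $i=d-1,\dots,0$, obtain $V_i$ from $V_{i+1}$ by adding a *stage-$i$ pool* of $m$ new rows for each $(u,J,l)\in V_{i+1}\times[g_i]\times[L_i]$. We call it a pool of $u$. The matrix has row set $V_0$, and $|V_0|\le m^{d+2}$ for large $\lambda$.

Let $E_0\subseteq V_0\times[m]$ contain each cell independently with probability $p_0$. For $i=0,\dots,d-1$, stage $i$ makes the following choices with fresh randomness.

1. From each stage-$i$ pool choose a uniformly random row $\pi(u,J,l)$, called a *partner* of $u$. Put
$$G_{J,l}=\{(u,j)\in E_i:\ u\in V_{i+1},\ (\pi(u,J,l),j)\in E_i\},\qquad U_J=\bigcup_lG_{J,l}.$$
2. For each $J$ choose a uniformly random subset of $U_J$. For each of its cells $(u,j)$, add the cell $(\pi(u,J,l),j)$, where $l$ is least with $(u,j)\in G_{J,l}$. Call the resulting set $\zeta_J$, and put $z_i=\sum_J\zeta_J$.
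3. Obtain $E_{i+1}$ by keeping each cell of $E_i\cap(V_{i+1}\times[m])$ independently with probability $p_i^5$.

Thus $E_i$ contains each cell of $V_i\times[m]$ independently with probability $p_i$. The sets $E_i$ are independent of the choice of partners. For $y\subseteq E_d$ define
$$M_d=y,\qquad M_i=z_i+M_{i+1}\subseteq E_i,\qquad M(y)=M_0 .$$

The *level-$0$ family* of a row $v$ is $\{v\}$. The *level-$(i+1)$ family* of $u\in V_{i+1}$ is the union of the level-$i$ families of $u$ and of its stage-$i$ partners. This union is disjoint. The cells in step 2 come in pairs, so row $u$ of $M_{i+1}$ is the sum of the rows of $u$ and its stage-$i$ partners in $M_i$. By induction, for $v\in V_i$,
$$\text{row }v\text{ of }M_i\text{ is the sum of the rows of }M(y)\text{ in the level-}i\text{ family of }v.\tag{4}$$

**Lemma 9.** *For all $d,h,C$ there are $g_i,L_i$ and $t$ such that the following holds. For every circuit of depth $d$ and size at most $m^C$ on $V_0\times[m]$, with probability $1-o(1)$ the value of every gate on $M(y)$ depends on at most $t$ coordinates of $y$. The bound $o(1)$ does not depend on the circuit.*

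*Proof.* We find constants $t_i$ such that, with probability $1-o(1)$ after $i$ stages, every gate of depth at most $i$ has a decision tree of depth $t_i$ as a function of $M_i\subseteq E_i$. We start with $t_0=1$.

Consider stage $i$, and write $p=p_i$ and $a=2h6^d$. Then $p^{-12}\le m\le p^{-a}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every stage-$i$ pool has the following properties:

- for each column, the fraction of its rows whose cell lies in $E_i$ is $(1\pm p/4)p$;
- for any two distinct columns, the fraction with both cells in $E_i$ is $(1\pm p/4)p^2$.

Indeed, each of these polynomially many conditions fails with probability at most $2\exp(-mp^6/8)$.

Condition on $E_0,\dots,E_i$ and the earlier stages, and assume these properties and the induction hypothesis. Let $X=E_i$. Let $X_0$ be its part in the rows $V_{i+1}$, and $X_J$ its part in the stage-$i$ pools with index $J$. The sets $G_{J,l}$ are independent. They are also $p$-regular: cells in different rows are independent, and for cells in one row we use $1+p/4\le(1+p)(1-p/4)^2$. So Lemma 8 applies, with $R=E_{i+1}$.

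Every gate of depth at most $i+1$ computes a $t_i$-DNF or the negation of one. Let $g_i,L_i,t_{i+1}$ be the numbers that Lemma 8 gives for $t_i$, $a(d+3)$ and $aC+1$. The induction step fails with probability at most $m^Cp^{aC+1}\le p$. Finally, put $t=2^{t_d}$. ∎

We can now prove the lower bound on lookups.

*Proof of Theorem 2.* Put $h=1$ and $b=2\cdot6^d+1$, so that $m=\lambda^{b-1}$. Fix a top row $u$. Let $k=\prod_i(1+g_iL_i)$, the size of its level-$d$ family.

For a matrix $M$ on $V_0\times[m]$ we define a Boolean instance $I(M)$ with parameter $k$. It has variables $x_v$ and $x'_v$ for $v\in V_0$. Unary constraints force $x_u=1$ and all $x'_v=0$. Each column $j$ gives a constraint with positions $V_0$, whose relation consists of the tuples of even size at most $b$. Position $v$ holds $x_v$ if $M_{v,j}=1$, and $x'_v$ otherwise. Thus a solution is a set of $k$ rows, including $u$, that has in every column an even number of ones, and at most $b$ of them.

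The relation has at most $(m^{d+2}+1)^b$ tuples. So for large $\lambda$ the length $n$ of $I(M)$ satisfies $m\le n\le m^a$, where $a$ depends only on $d$. Put $\varepsilon=1/(4a)$.

Each bit of $I(M)$ is a constant, an entry of $M$, or a negated entry. The given circuit therefore becomes a circuit on $M$ of depth $d$ and size at most $m^C$, where $C$ depends only on $c$ and $d$. We choose $g_i,L_i,t$ by Lemma 9, and this fixes $k$.

Let $B$ be the level-$d$ family of $u$. It is independent of $E_0$. Hence some column has $b$ cells of $E_0$ in the rows $B$ with probability at most
$$m\,k^b\lambda^{-b}=k^b/\lambda=o(1).$$
Let $Y$ be the set of cells of $E_d$ in row $u$. Its size is binomial with mean $\sqrt m$. So for large $\lambda$ we can fix an outcome in which there is no such column, $|Y|\ge\sqrt m/2$, and the conclusion of Lemma 9 holds.

By (4), the rows $B$ of $M(\varnothing)$ sum to zero. They have fewer than $b$ ones in each column, because $M(\varnothing)\subseteq E_0$. So $I(M(\varnothing))$ is a yes-instance.

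For $y\subseteq Y$, the matrix $M(y)$ arises from $M(\varnothing)$ by adding $y$ to row $u$. A set of rows containing $u$ therefore sums to zero for at most one $y$. Hence at most $|V_0|^k$ sets $y\subseteq Y$ give yes-instances.

Now take any $n^\varepsilon\le m^{1/4}$ gates. Together they depend on at most $tm^{1/4}$ cells of $Y$. At least $2^{\sqrt m/2-tm^{1/4}}>|V_0|^k$ sets $y\subseteq Y$ avoid these cells. One of them gives a no-instance, and on it the chosen gates have the same values as on $I(M(\varnothing))$. ∎

**Corollary 10.** $p\text{-Size-CSP}\not\le p\text{-Clique}$.

*Proof.* Suppose there is a reduction of depth $d$ and size $f(k)n^c$. Apply Theorem 2 with exponent $c+1$ and large $n$. On the yes-instance, take the output gates that specify the new parameter and the vertices and edges of one clique of that size. There are fewer than $n^\varepsilon$ of them. So some no-instance is mapped to the same parameter and a graph containing the same clique, a contradiction. ∎

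## 5 $p$-Hitting-Set Does Not Reduce to $p$-Size-CSP

Here we hide $h$ top rows, with $h$ so large that no gate depends on all of them. The equations of Lemma 5 then cannot express that these rows have no common $1$.

**Theorem 11.** $p\text{-Hitting-Set}\not\le p\text{-Size-CSP}$.

*Proof.* We first define a property $\Psi$ of matrices on $V_0\times[m]$. A *level-$0$ candidate* for a row $v$ is $\{v\}$. A *level-$(i+1)$ candidate* for $u\in V_{i+1}$ is the union of:

- a level-$i$ candidate for $u$;
- for each stage-$i$ pool of $u$, a level-$i$ candidate with nonzero row sum for one row of that pool.

Property $\Psi$ says that there are top rows $u_\alpha\in\{\alpha\}\times[m]$, $\alpha\in[h]$, and level-$d$ candidates for them, such that the $h$ row sums are nonzero and are not all $1$ in any column.

A sum is certified to be nonzero by guessing a column. So $\Psi$ is an $\exists\forall$-condition of range at most $m^{d+2}$, and its length is independent of $\lambda$. Its tables are the matrix and fixed tables describing the top rows and the pools.

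Assume that the reduction exists. Compose Lemma 3, the reduction, and Lemma 5. We apply the latter to each of the boundedly many possible parameter values, adding equations that test the parameter. We get a circuit and $m^{O(1)}$ systems such that $\Psi$ holds if and only if the outputs satisfy one of the systems. Every equation involves $O(1)$ outputs.

The circuit has depth at most $d_0$ and size $O(m^{c(d+2)})$, where $d_0$ and $c$ depend only on the assumed reduction. We may therefore choose
$$d=d_0,\qquad C=c(d+2)+1,\qquad h=C+1,$$
and then take $g_i,L_i,t$ from Lemma 9.

Run the construction of Section 4. Independently choose each $u_\alpha$ uniformly from $\{\alpha\}\times[m]$. With probability $1-o(1)$, the conclusion of Lemma 9 holds together with the following three statements.

1. *No gate depends on a cell in each of the rows $u_1,\dots,u_h$.* Given the conclusion of Lemma 9, this fails with probability at most $m^C(t/m)^h$.
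2. *In at least $\sqrt m/2$ columns, all $h$ of these rows have a cell of $E_d$.* The number of such columns is binomial with mean $mp_d^h=\sqrt m$.
3. *Every stage-$i$ partner has a nonzero row in $z_i$.* Given the partners, each column independently puts a $1$ in that row with probability at least $p_i^2(1-p_i)^{L_i}/2$. Since $mp_i^2\ge p_i^{-10}$, a union bound applies.

Fix such an outcome. A row in a stage-$i$ pool is nonzero in $M_i$ exactly if it is a partner. By (4) and induction on the level, the family of a row is its unique candidate in $M(y)$, for every $y$. In particular, the candidate for a top row sums to the corresponding row of $y$.

Reserve $h$ of the columns in statement 2. In the $\alpha$-th of them, put the cell of row $u_\alpha$ into $y$. In the other $r\ge\sqrt m/3$ columns of statement 2, let the cells of $u_1,\dots,u_h$ vary. Set all remaining coordinates of $y$ to zero. We now regard $y$ as an element of $(\{0,1\}^h)^r$. The only nonzero top rows are $u_1,\dots,u_h$, so
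$$M(y)\text{ has property }\Psi\iff y\in\Omega^r,\qquad\text{where }\Omega=\{0,1\}^h\setminus\{(1,\dots,1)\}.$$
Hence one of the systems has a solution set $S\subseteq\Omega^r$ with
$$|S|\ge|\Omega|^r/m^{O(1)}.\tag{5}$$
Each of its equations depends on at most $q$ columns of $y$, for a constant $q$.

We claim that, for every $y\in S$ and every column $j$, replacing column $j$ by some $\omega\in\Omega$ violates an equation. Let column $j$ range over $\{0,1\}^h$. By statement 1, each output ignores one of its $h$ bits, so its alternating sum over this cube is zero. The same holds for the difference of the two sides of any equation. If all equations held on $\Omega$, they would thus also hold at $(1,\dots,1)$. This contradicts $S\subseteq\Omega^r$ and proves the claim.

We finish with the coding argument of Paturi, Pudlák and Zane [13]. Order the columns. For $y\in S$, let $o_j(y)$ be the number of values that column $j$ takes among the members of $S$ that agree with $y$ on all earlier columns. Then
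$$\sum_{y\in S}\ \prod_j\frac1{o_j(y)}=1.$$
For each $y$ and $j$, fix an equation given by the claim. If $j$ is the last of the columns on which it depends, then $o_j(y)\le|\Omega|-1$. Under a uniformly random order, this happens with probability at least $1/q$. Taking expectations and using convexity,
$$1\ \ge\ |S|\,|\Omega|^{-r}\left(\frac{|\Omega|}{|\Omega|-1}\right)^{r/q}.$$
Since $r\ge\sqrt m/3$, this contradicts (5) for large $\lambda$. ∎

The two reductions in Section 2, Corollary 10 and Theorem 11 together prove Theorem 1.
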